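# SUPERLINEAR CONVERGENCE WITHOUT DIFFERENTIABILITY FOR ALMOST EVERY RIGHT-HAND SIDE: THE SHARP THRESHOLD FOR STRONGLY MONOTONE AND SCALAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much continuity is needed to solve $H(x)=y$ R-superlinearly from values of $H$, for almost every $y$. For strongly monotone operators on $\mathbb R^d$, and for scalar equations with a sign change, a modulus of continuity $\omega$ is sufficient if and only if $\log\omega(t)/\log t\to1$ as $t\to0$. The operator need not be differentiable or Lipschitz at the solution, and in the scalar case it may be nowhere differentiable. Sufficiency is proved for parameter-free solvers of secant type, and necessity for all solvers that use operator values. For $d\ge2$ monotonicity cannot be omitted.

**MSC 2010.** 65H10, 65H05, 65J15, 47H05.

**Keywords.** nonlinear equation, nondifferentiable operator, monotone operator, divided difference, superlinear convergence, modulus of continuity.

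## 1. INTRODUCTION

We study the equation

$$H(x)\equiv F(x)+Q(x)=y, \tag{1}$$

where $F,Q:\mathbb R^d\to\mathbb R^d$, the operator $F$ is smooth, and $Q$ is only continuous.

Combined solvers for (1) use the derivative of $F$ and divided differences of $Q$. The Newton-secant solver was studied in [1]. The Newton-Potra solver [2], which is based on [3], is

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}(H(x_n)-y),\\ A_n&=F'(x_n)+Q(x_n,x_{n-1})+Q(x_{n-2},x_n)-Q(x_{n-2},x_{n-1}).\end{aligned} \tag{2}$$

Argyros, Shakhno, Shunkin and Yarmola [4] enlarged its convergence domain. Although (2) is intended for a continuous $Q$, the order $1.839\ldots$ is proved in [4] under Lipschitz conditions on divided differences, with $Q$ differentiable at the solution. This raises the question of how much regularity superlinear convergence really requires.

Several partial answers are known. Conditions on the oscillation of divided differences admit nondifferentiable Lipschitz operators and then give linear convergence [5]. Superlinear convergence is available for semismooth operators [6, 7], which are also Lipschitz. A secant-bisection hybrid is almost optimal on average for smooth scalar functions [8]. For Lipschitz fixed point problems with a random perturbation, an expected number $O(\log(1/\varepsilon))$ of evaluations gives accuracy $\varepsilon$ [9].

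In this work we find the exact limit, which lies beyond the Lipschitz class. A *modulus* is a continuous, nondecreasing, concave function on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. We say that $H$ has modulus $\omega$ if $\|H(x)-H(x')\|=O(\omega(\|x-x'\|))$ on bounded sets, for $\|x-x'\|\le1$. This is a condition on $Q$ alone, so we do not use the splitting in (1). The threshold is

$$\lim_{t\to0}\frac{\log\omega(t)}{\log t}=1, \tag{3}$$

that is, Hölder continuity with every exponent less than one. We consider scalar equations with a sign change, and systems that are *strongly monotone*:

$$\langle H(x)-H(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad x,x'\in\mathbb R^d,\quad\mu>0. \tag{4}$$

In both classes, a solver that is R-superlinear for every operator with modulus $\omega$ and almost every $y$ exists if and only if (3) holds.

The solver for systems combines a multipoint secant step [10], posed as a linearized variational inequality [11], with cutting planes for monotone operators [12]. Under (4), equation (1) has a unique solution $x_*$. For $z\ne x_*$ it is an interior point of the *cut*

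$$\Pi(z)=\{x:\langle H(z)-y,x-z\rangle\le0\}.$$

Let $B$ be the closed Euclidean unit ball and $\gamma=1/(1000d)$. We fix:

- a finite set $\mathcal N$ such that every point of $2dB$ is within distance $\gamma^2$ of $\mathcal N$;
- the vertices $w_0,\dots,w_d$ of a regular simplex circumscribed about $dB$, so that $\|w_i\|=d^2$;
- the numbers $\theta_n=2^{-4^{p+1}}$, where $2^p$ is the largest power of two dividing $n$.

Given a polytope $K_{n-1}$ with $x_*$ in its interior, choose a point $a$ and a matrix $A$ with $a+AB\subset K_{n-1}\subset a+dAB$. They exist by John's theorem [13]. Let $L$ be the affine map interpolating $H$ at the points $v_i=a+Aw_i$. Its linear part is a divided difference of $H$. Step $n\ge1$ is

$$\begin{aligned}
&\tilde x_n\in K_{n-1},\qquad \langle L(\tilde x_n)-y,\,x-\tilde x_n\rangle\ge0\quad\text{for all }x\in K_{n-1},\\
&K_n=K_{n-1}\cap\bigcap_{i=0}^d\Pi\big(\tilde x_n+\theta_n(v_i-\tilde x_n)\big)\cap\bigcap_{\nu\in\mathcal N}\Pi(a+A\nu).
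\end{aligned} \tag{5}$$

A variational inequality with a continuous map on a compact convex set has a solution [14], so $\tilde x_n$ exists. The secant point $L^{-1}(y)$ can be taken whenever it is defined and lies in $K_{n-1}$. The process stops if a node solves (1). The number of evaluations per step depends only on $d$.

An initial polytope $K_0$ can be found without knowing $\mu$: intersect the cuts at successive rational points until the intersection is bounded. This takes finitely many cuts. Indeed, the unit sphere about $x_*$ is compact, and each of its points $x$ is excluded by all cuts at points close to $(x+x_*)/2$.

Section 2 gives local estimates for solver (5), and Section 3 proves its superlinear convergence. Section 4 treats scalar equations without monotonicity. The examples of Section 5 show that the results are sharp. Conclusions close the paper.

## 2. LOCAL ESTIMATES FOR SOLVER (5)

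**Definition 1.** *A solver receives $y$ and evaluates $H$ at successive points. Each point is a measurable function of $y$, the earlier values and, possibly, a random seed. If $x_N$ is its approximation after $N$ evaluations, its R-factor is $\limsup_N\|x_N-x_*\|^{1/N}$. Convergence is R-superlinear if this factor is zero.*

For solver (5) the approximation is the last computed $\tilde x_n$, whose error is at most $\operatorname{diam}K_{n-1}$. For a symmetric positive definite matrix $P$, set $\|v\|_P=\langle Pv,v\rangle^{1/2}$.

**Definition 2.** *An ellipsoid $E$ is $\beta$-flat at $x_*$ if there are $s>0$ and a matrix $J$ with positive definite symmetric part $P$ such that $E=\{v:\|v\|_P\le s\}$ and*

$$\|H(x_*+v)-H(x_*)-Jv\|_{P^{-1}}\le\beta s,\qquad v\in E. \tag{6}$$

No bound is imposed on the eccentricity of $E$ or on the skew part of $J$. The solver does not know $E$.

**Theorem 3.** *Let $H$ be continuous and satisfy (4). Set $b=1/(1+d^2)$, and let $E$ be $\beta$-flat at $x_*$ with $\beta\le b/50$.*

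*(a) If $K_n\subset x_*+\lambda E$ with $\lambda\ge1$, then $K_{n+m}\subset x_*+bE$ for $m\ge d\log_2(\lambda/b)$.*

*(b) If $K_{n-1}\subset x_*+bE$ and $\beta\le\theta_n^2$, then $K_n\subset x_*+8\sqrt{\theta_n}\,E$.*

*Proof.* Replace $H$ by $u\mapsto s^{-1}P^{-1/2}(H(x_*+sP^{-1/2}u)-y)$. This preserves monotonicity and transforms a run of (5) into a run of (5). We may therefore assume that $x_*=y=0$, $E=B$, and

$$J=I+S,\qquad S^T=-S,\qquad \|H(u)-Ju\|\le\beta\quad\text{on }B. \tag{7}$$

Write $K$ and $K'$ for the polytopes before and after one step.

(a) The map $H_1=H-S$ is monotone and vanishes at $0$. Put $\sigma=b/5$. We first show that

$$\langle H_1(z),z-w\rangle>0\qquad\text{if }\|z\|\ge\sigma,\ \|w\|\le\sigma/8. \tag{8}$$

Let $\hat z=z/\|z\|$ and $e=\frac\sigma2\hat z+w\in B$. Then $\|z-e\|\le\|z\|$, and

$$\langle e,z-e\rangle=\tfrac\sigma2\|z\|-\tfrac{\sigma^2}4+\langle w,\hat z\rangle(\|z\|-\sigma)-\|w\|^2\ge\tfrac{15}{64}\sigma\|z\|.$$

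Hence

$$\langle H_1(z),z-e\rangle\ge\langle H_1(e),z-e\rangle\ge\big(\tfrac{15}{64}\sigma-\beta\big)\|z\|>0.$$

Adding $\frac\sigma2\langle H_1(z),\hat z\rangle\ge0$ gives (8).

Let $|x_1\wedge\dots\wedge x_j|$ be the $j$-dimensional volume of the parallelepiped spanned by $x_1,\dots,x_j$, equal to $1$ for $j=0$. Set

$$\Psi(K)=\max_{0\le j\le d}\ \max_{x_1,\dots,x_j\in K}b^{-j}|x_1\wedge\dots\wedge x_j|.$$

If $K\subset\lambda B$, then $\Psi(K)\le(\lambda/b)^d$. If $\Psi(K)=1$, then $K\subset bB$. So it suffices to prove

$$\Psi(K')\le\max\{1,\Psi(K)/2\}. \tag{9}$$

Suppose that (9) fails. Then $\Psi(K')$ is attained at some $x_1,\dots,x_j\in K'$ with $j\ge1$. Decompose each vector as $u=\sum t_i(u)x_i+u^\perp$, where $u^\perp$ is orthogonal to all $x_i$.

For $u\in K$, replacing $x_i$ by $u$ in the wedge product gives $|t_i(u)|\le2$. Appending $u$ to the product gives $\|u^\perp\|\le2b$. Deleting $x_i$ shows that its distance from the span of the other vectors is at least $b$. With $\Sigma=K-K$ we therefore have

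$$|t_i(u)|\le4,\quad\|u^\perp\|\le4b\quad(u\in\Sigma),\qquad\quad\|u\|\ge b|t_i(u)|\quad(u\in\mathbb R^d).$$

Let $M$ be the maximum of $|\langle Su^\perp,x_i\rangle|$ over $u\in\Sigma$ and $i\le j$. After relabelling, and since $\Sigma=-\Sigma$, we have $\langle Su_0^\perp,x_1\rangle=M$ for some $u_0\in\Sigma$. Put

$$\zeta=\tfrac14x_1+\gamma\sum_{i>1}x_i+\gamma u_0^\perp.$$

Since $0\in K$, $u_0^\perp\in(1+4d)\Sigma$ and $\Sigma\subset2dAB$, we have $\zeta\in a+2dAB$. Thus the step makes a cut at a point $z=\zeta+\gamma^2u_1$ with $u_1\in AB\subset\Sigma$.

Write $z=p+w$, where $p=\sum t_ix_i$ and $w=\gamma u_0^\perp+\gamma^2u_1^\perp$. Then

$$\tfrac15\le t_1\le\tfrac13,\qquad0\le t_i\le2\gamma\ \ (i>1),\qquad\|z\|\ge\sigma,\qquad\|2w\|\le16\gamma b\le\sigma/8.$$

Moreover, $\langle Sw,x_1\rangle\ge\gamma M/2$ and $|\langle Sw,x_i\rangle|\le2\gamma M$. Hence

$$\langle Sw,p\rangle\ge\gamma M\big(\tfrac1{10}-4d\gamma\big)\ge0.$$

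The point $2p$ is a convex combination of $0,x_1,\dots,x_j$, so it belongs to $K'\subset\Pi(z)$. But (8) gives

$$\langle H(z),2p-z\rangle=\langle H_1(z),z-2w\rangle+2\langle Sw,p\rangle>0.$$

This contradiction proves (9).

(b) Write $\theta=\theta_n$, $\tilde x=\tilde x_n$ and $z_i=\tilde x+\theta(v_i-\tilde x)$. From $K\subset bB$ we get $\|a\|,\|A\|\le b$, and so $v_i\in B$. By (7), $\|L(u)-Ju\|\le\beta$ on the simplex with vertices $v_i$. This simplex contains $K$.

Let $x\in K'$ have barycentric coordinates $\lambda_i$, and put $\bar z=\sum\lambda_iz_i=\tilde x+\theta(x-\tilde x)$. The cuts at the points $z_i$ give

$$\begin{aligned}
0&\ge\sum\lambda_i\langle Jz_i,x-z_i\rangle-2\beta\\
&=\langle J\bar z,x-\bar z\rangle-\sum\lambda_i\|z_i-\bar z\|^2-2\beta\\
&\ge(1-\theta)\big(\langle J\tilde x,x-\tilde x\rangle+\theta\|x-\tilde x\|^2\big)-4\theta^2-2\beta.
\end{aligned}$$

The first line of (5) implies $\langle J\tilde x,x-\tilde x\rangle\ge-2\beta$. Therefore $\theta(1-\theta)\|x-\tilde x\|^2\le8\theta^2$, and $\|x-\tilde x\|\le4\sqrt\theta$. This applies also to $x=0$, so $K'\subset8\sqrt\theta B$. □

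## 3. GLOBAL AND SUPERLINEAR CONVERGENCE OF SOLVER (5)

We now show that flat ellipsoids exist at most scales, outside a set of small dimension. Only continuity and strong monotonicity are needed.

**Theorem 4.** *There is $\Gamma=\Gamma(d)$ with the following property. For $0<\beta<1$ and $0<\tau\le1/4$ there is $\kappa=\kappa(d,\beta,\tau)>0$ such that, for every continuous $H$ satisfying (4) and every $x$ outside a set of Hausdorff dimension at most $d-\kappa$, there are ellipsoids $E_n$ centred at $0$ and numbers $\ell_n\ge0$ with*

$$\tau E_n\subset e^{\ell_n}E_{n+1},\qquad\operatorname{diam}E_n\le\sqrt d\,\tau^n,$$

*and, for all large $n$,*

$$\sum_{i<n}\ell_i+\#\{i<n:E_i\text{ is not }\beta\text{-flat at }x\}\,\log\frac1\tau\le\Gamma n. \tag{10}$$

*Proof. Step 1: cells.* Let $\mathcal P$ be the symmetric part of the distributional derivative of $H$. By (4), $\langle\mathcal Pv,v\rangle\ge\mu\|v\|^2$ as distributions, for every $v$. Hence $\mathcal P$ is a locally finite measure with positive semidefinite values.

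A *cell* is an open parallelepiped $C$. Put $P_C=\mathcal P(C)/|C|\ge\mu I$. In the norm $\|\cdot\|_{P_C}$, let $r_C$ be the inradius of $C$, and let $\rho_C(x)$ be the distance from $x\in C$ to $\partial C$.

For $0<t\le\tau$, take orthonormal coordinates for this norm. Consider the maximal dyadic cubes in $C$ whose diameter is at most $t$ times their distance from $\partial C$. Their interiors are the *$t$-children* of $C$. They are disjoint and cover $C$ up to countably many hyperplanes. The diameter $D$ of the child containing $x$ satisfies

$$t\rho_C(x)/3\le D\le t\rho_C(x), \tag{11}$$

where the left inequality follows from maximality.

Choose $x$ uniformly in $C$, and let $C'$ be the child containing it. Define

$$\xi=\log\frac{tr_C}{D},\qquad Z=P_C^{-1/2}P_{C'}P_C^{-1/2},\qquad\delta=\max_i|\log\lambda_i|,$$

where $\lambda_i$ are the eigenvalues of $Z$. By (11),

$$0\le\log\frac{r_C}{\rho_C(x)}\le\xi\le\log\frac{3r_C}{\rho_C(x)}.$$

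Shrinking $C$ about its incentre shows that $\mathbb P(\rho_C<\varepsilon r_C)\le d\varepsilon$. Thus $\mathbb P(\xi>s)\le3de^{-s}$, and $\mathbb Ee^{\xi/2}\le1+3d$.

Since the children are disjoint, $\mathbb EZ\le I$. The inequality of arithmetic and geometric means gives

$$(\det Z)^{1/(2d)}\prod_i\cosh^{1/d}\big(\tfrac12\log\lambda_i\big)=\prod_i\Big(\frac{1+\lambda_i}2\Big)^{1/d}\le\frac12+\frac{\operatorname{tr}Z}{2d}.$$

Consequently,

$$\mathbb E(\det Z)^{1/(2d)}\le1,\qquad\mathbb E\big[(\det Z)^{1/(2d)}e^{\delta/(2d)}\big]\le2. \tag{12}$$

*Step 2: nonlinearity lowers the determinant.* Call $C$ *regular* if there is an affine map $L$, whose linear part has symmetric part $P_C$, such that

$$\|H-L\|_{P_C^{-1}}\le\beta\tau r_C/4\qquad\text{on }\{\rho_C\ge\tau r_C/2\}.$$

Call $C$ *rough* if it is not regular and its diameter in the norm $\|\cdot\|_{P_C}$ is at most $2\sqrt d\,r_C/\tau$. We claim that there are $t_*\in(0,\tau]$ and $\varepsilon_*>0$, depending only on $d,\beta,\tau$, such that the $t_*$-children of every rough cell satisfy

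$$\mathbb E(\det Z)^{1/(2d)}\le e^{-\varepsilon_*}. \tag{13}$$

Otherwise there is a sequence of operators, rough cells and parameters $t\to0$ along which this expectation tends to $1$. We omit the index. A change of variables as in Theorem 3 makes $P_C=I$ and $r_C=1$. The cells then have bounded diameters.

On positive semidefinite matrices, the function

$$\psi(Z)=\frac12+\frac{\operatorname{tr}Z}{2d}-(\det Z)^{1/(2d)}$$

is continuous, is positive for $Z\ne I$, and grows linearly at infinity. Since $\mathbb E\psi(Z)\to0$, we get $\mathbb E\|Z-I\|\to0$. In particular, the mass of $\mathcal P$ in $C$ outside the children tends to zero. The children have diameters at most $t$. Hence

$$\int\chi\,d\mathcal P-I\int\chi\,dx\to0, \tag{14}$$

uniformly over functions $\chi$ supported in $C$ with a common bound and a common Lipschitz constant.

Put $\eta=\beta\tau/16$, and fix a smooth radial probability density $\phi$ supported in $\eta B$. On the convex set $\Omega=\{\rho_C\ge\tau/4\}$ let

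$$u=H*\phi-\mathrm{id},\qquad e_{ij}=\tfrac12(\partial_iu_j+\partial_ju_i).$$

By (14), the $e_{ij}$ and their first derivatives tend uniformly to zero. So do the second derivatives of $u$, because

$$\partial_j\partial_lu_i=\partial_je_{il}+\partial_le_{ij}-\partial_ie_{jl}.$$

Thus there are affine maps $T$ with skew linear part such that the monotone maps $G=H-T$ satisfy $G*\phi=\mathrm{id}+o(1)$ on $\Omega$.

As $\phi$ is radial, $w\phi(w)=-\nabla\Phi(w)$ for a smooth $\Phi$ supported in $\eta B$. By (14), uniformly for $x'\in\Omega$,

$$\int\langle G(x'+w),w\rangle\phi(w)\,dw=\int\Phi(\cdot-x')\,d(\operatorname{tr}\mathcal P)\ \to\ d\int\Phi=\int\|w\|^2\phi\le\eta^2.$$

Let $\rho_C(x)\ge\tau/2$ and $x'=x+\eta v$, where $v$ is a unit vector in the direction of $G(x)-x$. Monotonicity gives

$$0\le\int\langle G(x'+w)-G(x),x'+w-x\rangle\phi(w)\,dw\le2\eta^2-\eta\|G(x)-x\|+o(1).$$

So $\|H(x)-T(x)-x\|\le2\eta+o(1)$ uniformly, and the cells are eventually regular. This contradiction proves (13).

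*Step 3: the exceptional set.* It suffices to consider points of a unit cube $C_0$. Subdivide it repeatedly, using $t=t_*$ in rough cells and $t=\tau$ in the others. Apart from countably many hyperplanes, each $x\in C_0$ lies in a chain $C_0\supset C_1\supset\cdots$.

Let $P_n,r_n,\rho_n=\rho_{C_n}(x)$ and $t_n$ refer to $C_n$. Let $D_n,\xi_n,\delta_n$ refer to the passage from $C_{n-1}$ to $C_n$. Put $X_n=\sum_{i=1}^n(\xi_i+\delta_i)$, and let $Y_n$ be the number of rough cells among $C_0,\dots,C_{n-1}$. Take $x$ uniform in $C_0$. Below, $c$ denotes positive constants independent of $n$.

The factors $(\det Z)^{1/(2d)}$ along the chain multiply to $(\det P_n/\det P_0)^{1/(2d)}$. This is bounded below, since $P_n\ge\mu I$. Conditioning successively in (12) and (13), we get

$$\mathbb E\exp\Big(\frac1{2d}\sum_{i=1}^n\delta_i\Big)\le c\,2^n,\qquad\mathbb Ee^{\varepsilon_*Y_n}\le c.$$

The bound on $\mathbb Ee^{\xi/2}$ and the Cauchy-Schwarz inequality then give

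$$\mathbb Ee^{X_n/(4d)}\le c\,(8d)^{n/2}. \tag{15}$$

Let $\Gamma_1=4d(1+\log(8d))$ and

$$\mathcal B_n=\{X_n>\Gamma_1n\}\cup\{Y_n\log(1/t_*)>n\}.$$

This set is a union of cells of generation $n$. By Markov's inequality, $\mathbb P(\mathcal B_n)\le ce^{-\varepsilon_1n}$, where $\varepsilon_1>0$ depends only on $d,\beta,\tau$.

For $n\ge1$, the cell $C_n$ is a cube of diameter $D_n$ in the norm of $P_{n-1}$. In its own norm, therefore,

$$r_n\ge\frac{e^{-\delta_n/2}D_n}{2\sqrt d},\qquad\operatorname{diam}_{P_n}C_n\le2\sqrt d\,e^{\delta_n}r_n. \tag{16}$$

Also $D_{n+1}=t_nr_ne^{-\xi_{n+1}}$. Hence $C_{n+1}$ contains a translate of $\frac{t_*}{4d}e^{-\xi_{n+1}-\delta_n}C_n$. The Euclidean inradius $h_n$ of $C_n$ thus satisfies

$$h_n\ge c\Big(\frac{t_*}{4d}\Big)^ne^{-X_n}.$$

On the other hand, (11) gives $C_{n+1}-x\subset\tau(\overline{C_n}-x)$. So the Euclidean diameter of $C_n$ is at most $\sqrt d\,\tau^n$.

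A convex set $C$ with inradius $h$ is covered by $O(|C|h^{-d})$ balls of radius $h$. Cover all cells of $\mathcal B_n$ in this way. For $0<\kappa\le1/(8d)$, the sum of the radii to the power $d-\kappa$ is at most

$$c\,\mathbb E\big[h_n^{-\kappa}\mathbf 1_{\mathcal B_n}\big]\le c\Big(\frac{4d}{t_*}\Big)^{\kappa n}(8d)^{2d\kappa n}e^{-\varepsilon_1n/2}.$$

Here we used (15) and the inequalities of Cauchy-Schwarz and Jensen. For small $\kappa=\kappa(d,\beta,\tau)$ the right side is summable. So the points that lie in infinitely many $\mathcal B_n$, together with the hyperplanes, form a set of dimension at most $d-\kappa$.

*Step 4: the ellipsoids.* Fix $x$ outside this set, and put $E_n=\{v:\|v\|_{P_n}\le\rho_n/2\}$. Then $x+E_n\subset C_n$, which gives the diameter bound. By (11) and (16),

$$\rho_{n+1}\ge e^{-\xi_{n+2}}r_{n+1}\ge\frac{t_n\rho_n}{6\sqrt d}\,e^{-\xi_{n+2}-\delta_{n+1}/2}.$$

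Hence $\tau E_n\subset e^{\ell_n}E_{n+1}$, with

$$\ell_n=\log(6\sqrt d\,\tau/t_n)+\delta_{n+1}+\xi_{n+2}.$$

In particular,

$$\sum_{i<n}\ell_i\le n\log(6\sqrt d)+Y_n\log(1/t_*)+X_{n+1}.$$

If $C_i$ is regular and $\rho_i\ge\tau r_i$, then the left side of (6), taken at $x$ with $v\in E_i$, is at most $\beta\tau r_i/2\le\beta\rho_i/2$. So $E_i$ is then $\beta$-flat. By (16), for $i\ge1$ flatness can therefore fail only if $C_i$ is rough, or $\delta_i>\log(1/\tau)$, or $\xi_{i+1}>\log(1/\tau)$. The number of nonflat indices $i<n$ is thus at most

$$1+Y_n+\frac{X_n}{\log(1/\tau)}.$$

Since $x\notin\mathcal B_n$ for large $n$, and $t_*\le\tau$, we obtain (10) with $\Gamma$ depending only on $d$. □

**Theorem 5.** *Let $H:\mathbb R^d\to\mathbb R^d$ be continuous and satisfy (4).*

*(a) Solver (5) converges to $x_*$ for every $y$.*

*(b) For each $q\in(0,1)$ there is a set of Hausdorff dimension at most $d-\kappa$, where $\kappa>0$ depends only on $d$ and $q$, such that the R-factor of solver (5) is at most $q$ whenever $x_*$ lies outside this set.*

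*Proof.* We may assume that the process does not stop.

(a) Translate so that $x_*=y=0$, and put $K_\infty=\bigcap K_n$. Along a subsequence the pairs $(a,A)$ converge. Their limit satisfies $a+AB\subset K_\infty\subset a+dAB$. By continuity, $K_\infty\subset\Pi(a+A\nu)$ for all $\nu\in\mathcal N$.

Suppose that $A\ne0$. Choose $x\in a+\frac12AB$ with $\|x\|\ge\|A\|/2$. Since $x/2\in K_\infty$, some node $z=a+A\nu$ lies in $x/2+\gamma^2AB$. Then $z\ne0$ and $2z\in K_\infty$. This gives $\langle H(z),z\rangle\le0$, contrary to (4). Hence $A=0$ and $\operatorname{diam}K_n\to0$.

(b) Fix a large integer $p$, and put

$$\theta=2^{-4^{p+1}},\qquad\tau=8\sqrt\theta,\qquad\beta=\min\{\theta^2,b/50\}.$$

Let $x_*$ lie outside the exceptional set of Theorem 4. We take $p$ so large that $\log(1/\tau)>4\Gamma$. By (10), for each large $n$ there is then a flat $E_i$ with $n/2\le i<n$.

Say that the solver has *reached* a flat index $i$ when its polytope lies in $x_*+bE_i$. By Theorem 3(a), it reaches the first flat index after finitely many steps.

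Suppose it has reached $i$, and let $i'$ be the next flat index. One of the next $2^{p+1}$ steps uses the parameter $\theta$. By Theorem 3(b), the polytope then lies in

$$x_*+\tau E_i\subset x_*+\lambda E_{i'},\qquad\lambda=\tau^{-(i'-i-1)}e^{\ell_i+\dots+\ell_{i'-1}}.$$

By Theorem 3(a), the solver reaches $i'$ after at most $1+d\log_2(\lambda/b)$ further steps.

We sum these bounds using (10). For some $\Gamma'=\Gamma'(d)$, after $(2^{p+1}+\Gamma')n+O(1)$ steps the polytope has diameter at most $\sqrt d\,\tau^{n/2}$. Therefore

$$\limsup_{j\to\infty}\frac{\log_2\operatorname{diam}K_j}{j}\le-\frac{2\cdot4^p-3}{2(2^{p+1}+\Gamma')}.$$

The right side tends to $-\infty$ as $p\to\infty$, while the number of evaluations per step depends only on $d$. It remains to choose $p=p(d,q)$ large enough. □

**Corollary 6.** *Let $H$ satisfy (4).*

*(a) If $H$ is locally Hölder with an exponent $\alpha>1-\kappa(d,q)/d$, then solver (5) has R-factor at most $q$ for almost every $y$.*

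*(b) If $H$ has a modulus satisfying (3), then solver (5) converges R-superlinearly for almost every $y$.*

*Proof.* The image under $H$ of the exceptional set in Theorem 5 has dimension at most $(d-\kappa)/\alpha<d$, so it is a null set. For (b), apply (a) with $q=1/2,1/3,\dots$ □

**Remark 7.** Monotone operators are differentiable at almost every $x$ [15]. This does not imply Corollary 6, because under (3) the points of nondifferentiability can have an image of positive measure (Example 9).

The idea that a bounded quantity forces uniform behaviour at most scales is familiar from [16, 17, 18]. Affine renormalization is a standard tool for the Monge-Ampère equation [19]. In Theorem 4 the quantity is $\det P_C$, and the shape of each cell adapts to the operator.

## 4. SCALAR EQUATIONS WITHOUT MONOTONICITY

Let $H$ be continuous on $[0,1]$ and $H(0)\le y<H(1)$. We use a secant-bisection hybrid; see [8] for the classical ones. Its state is a dyadic interval $[a^-,a^+]$ of length $2^{-k}$, together with numbers $y^\pm$ such that

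$$H(a^-)\le y^-\le y<y^+\le H(a^+). \tag{17}$$

Initially the interval is $[0,1]$, $y^-=H(0)$ and $y^+=H(1)$.

A step with parameter $i$ divides the interval into $m=2^i$ equal parts, with nodes $a_0,\dots,a_m$. Put

$$u=\frac{y^+-y^-}{m},\qquad g_0=y^-,\qquad g_m=y^+,\qquad g_l=H(a_l)\quad(0<l<m).$$

Call $l$ *good* if $|g_l-y^--lu|<u/2$. The indices $0$ and $m$ are good, and $g_l$ increases along the good indices. For consecutive good indices $l'<l''$ and $l'\le l<l''$, set

$$\bar g_l=\min\{g_{l''},\max(g_{l'},\dots,g_l)\},$$

and let $\bar g_m=g_m$. This sequence is nondecreasing and agrees with $g$ at good indices. The new state is

$$[a_l,a_{l+1}],\quad y^-=\bar g_l,\quad y^+=\bar g_{l+1},\qquad\text{where }\bar g_l\le y<\bar g_{l+1}. \tag{18}$$

By the definition of $\bar g$,

$$\bar g_l<\bar g_{l+1}\quad\Longrightarrow\quad g_l\le\bar g_l\ \text{ and }\ \bar g_{l+1}\le g_{l+1}. \tag{19}$$

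Hence (17) is preserved, and the intervals shrink to a solution. The approximation is the midpoint of the current interval.

The step is *fast* if the selected indices $l$ and $l+1$ are both good. In that case $l$ differs by at most one from the secant prediction $\lfloor(y-y^-)/u\rfloor$. Four evaluations around this prediction suffice to recognize and perform a fast step. Otherwise the step is *slow*, and we evaluate all nodes.

Let $f_i$ be the number of slow steps made so far with parameter $i$. We use the largest $i\ge1$ with $4^i(f_i+1)\le k$, or $i=1$ if there is none.

**Theorem 8.** *If $H:[0,1]\to\mathbb R$ has a modulus satisfying (3), then solver (18) converges R-superlinearly for almost every $y\in[H(0),H(1))$.*

*Proof.* Take $y$ uniformly distributed. The successive states determine the counters $f_i$. Conditionally on these states, $y$ is uniform on $[y^-,y^+)$. So part $l$ is selected with probability

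$$p_l=\frac{\bar g_{l+1}-\bar g_l}{y^+-y^-}.$$

Suppose that some index $l$ is not good. By (19), either $p_{l-1}p_l=0$ or $\bar g_l=g_l$. In the second case $|p_0+\dots+p_{l-1}-l/m|\ge1/(2m)$. In both cases the total variation distance $V$ between $(p_l)$ and the uniform distribution is at least $1/(2m)$. By the Cauchy-Schwarz inequality,

$$\sum_l\sqrt{p_l/m}\le\sqrt{1-V^2}\le e^{-1/(8m^2)}.$$

If all indices are good, then the step is fast and this sum is at most one.

A step multiplies $s=2^k(y^+-y^-)$ by $mp_l$. It follows, as in Kakutani's argument [16], that

$$s^{-1/2}\exp\Big(\tfrac18\sum_i4^{-i}f_i\Big)$$

is a nonnegative supermartingale. It is therefore bounded for almost every $y$. By (17) and (3), $s=O(2^k\omega(2^{-k}))\le e^{o(k)}$. Hence $f_i=o(k)$ for each $i$.

The selection rule now implies that the parameter tends to infinity. So depth $k$ is reached in $o(k)$ steps. The slow steps cost at most $\sum2^if_i$ evaluations. The rule also gives $2^if_i\le2^{-i}k$ for $i\ge2$, so this sum is $o(k)$ by dominated convergence.

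Finally, one step increases $k$ by $O(\log k)$. Thus the depth $k$ after $N$ evaluations satisfies $k/N\to\infty$, and the error is at most $2^{-k}$. □

Theorem 8 applies, for instance, to

$$H(x)=x+\sum_{n\ge1}2^{-n}\cos(2^n\pi x).$$

This function is Hölder with every exponent less than one, and it has a finite derivative at no point [20].

## 5. EXAMPLES AND SHARPNESS

Both examples are built from independent fair coins, and they use the same observation. Suppose that an evaluation uncovers coins one at a time. Suppose also that each newly uncovered coin ends this evaluation with conditional probability at least $1/2$. Then the probability that $N+9$ evaluations uncover at least $4N$ coins is at most

$$\mathbb P\big(\operatorname{Bin}(4N-1,\tfrac12)<N+9\big). \tag{20}$$

This is summable in $N$.

**Example 9.** Let $\omega$ be a modulus with $\omega(t)/t\to\infty$. Let $s_n$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\omega(s_n)\ge2^ns_n$. Then $s_0=1$. Maximality gives $\omega(s_n)<2^{n+1}s_n$, so $s_{n+1}\le s_n/2$.

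Start from $U_0=[0,1)$. Divide each of the intervals of length $s_n$ that form $U_n$ into half-open blocks of length $2s_{n+1}$. In each block, a coin selects the left or the right half. The selected halves form $U_{n+1}$.

Let $g_n$ be the distribution function of the density $2^n\mathbf 1_{U_n}$. The mass of a block does not change at later stages. Hence $g=\lim g_n$ exists and $|g-g_n|\le2^{n+1}s_{n+1}$. For $s_{n+1}\le t\le s_n$, concavity of $\omega$ gives

$$0\le g(x+t)-g(x)\le5\cdot2^nt\le5\omega(t).$$

So the operator $H(x)=x+g(x^{(1)})e_1$, where $x^{(1)}$ is the first coordinate, is strongly monotone and has modulus $\omega$.

The set $U=\bigcap\overline{U_n}$ is null, and $g$ is locally constant outside it. The map $t\mapsto t+g(t)$ takes $[0,1]$ onto $[0,2]$, so the image of $U$ has measure one. Thus $x_*^{(1)}\in U$ for a set of $y$ of positive measure. At these solutions the difference quotients of $H$ are unbounded.

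Fix a solver and $y$. To evaluate $g(t)$, inspect the coins of the blocks containing $t$ until $t$ falls in a half that was not selected. Each new coin ends the inspection with probability $1/2$. If $t\in U_n$, at least $n$ coins have been uncovered when the evaluation ends.

Let $n=4N$, and append evaluations at $x_N$ and $x_N\pm\frac12s_ne_1$ to the first $N$ evaluations. If $\operatorname{dist}(x_N^{(1)},U)<s_n/2$, one of these three points has first coordinate in $U_n$. By (20) and the Borel-Cantelli lemma, almost surely

$$\operatorname{dist}(x_N^{(1)},U)\ge s_{4N}/2\qquad\text{for all large }N. \tag{21}$$

By Fubini's theorem, for almost every choice of the coins, (21) holds for almost every $y$ and almost every seed.

**Theorem 10.** *For a modulus $\omega$ and any $d\ge1$, the following statements are equivalent.*

*(a) Condition (3) holds.*

*(b) Some solver converges R-superlinearly for every strongly monotone operator on $\mathbb R^d$ with modulus $\omega$ and almost every $y$.*

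*(c) Some solver converges R-superlinearly for every function $H:[0,1]\to\mathbb R$ with modulus $\omega$ and almost every $y\in[H(0),H(1))$.*

*Proof.* Corollary 6 and Theorem 8 show that (a) implies (b) and (c).

Suppose that (3) fails. Since $\omega(t)\ge t$, there are $\eta>0$ and arbitrarily small $t$ with $\omega(t)/t\ge t^{-\eta}$. By concavity, $\omega(t)/t\to\infty$, so Example 9 applies. For such $t$ and $N=\lfloor\frac\eta4\log_2(1/t)\rfloor$, we have $s_{4N}\ge t/2$.

By (21), every solver has R-factor at least $2^{-4/\eta}$ for some operator of Example 9 and a set of $y$ of positive measure. This excludes (b) and, with $d=1$, also (c). □

**Example 11.** *Let $d\ge2$. For every solver there is a homeomorphism $H$ of $\mathbb R^d$ with*

$$\|H(x)-H(x')\|=O\big(t\log^2(e/t)\big),\qquad t=\|x-x'\|\le1,$$

*on which its R-factor is at least $1/16$ for a set of $y$ of positive measure.*

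It suffices to treat $d=2$ and take the product with an identity map. The unit square is the square of stage $0$. The *core* of a square of stage $n$ is the concentric square scaled by $1-(n+2)^{-2}$. The four quarters of the core are squares of stage $n+1$.

Since $\prod_{n\ge0}(1-(n+2)^{-2})=1/2$, the side $s_n$ at stage $n$ satisfies $2^{-n-1}\le s_n\le2^{-n}$. The set $U$ of points that are interior to a square of every stage has measure $1/4$.

The *twist* of a square is the half-turn on its core. Outside the core it slides each concentric square contour along itself. The fraction of the perimeter travelled decreases linearly from $1/2$ at the core to $0$ at the boundary. At stage $n$ this is a homeomorphism with Lipschitz constant $O((n+2)^2)$.

Give each square a coin. Let $T_n$ twist the squares of stage $n$ whose coins show heads, and fix all other points. Put $H_n=T_0\circ\dots\circ T_{n-1}$, with $H_0=\mathrm{id}$. This map is an isometry on each square of stage $n$, and later twists act only inside these squares.

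Hence $H_n$ has Lipschitz constant $O((n+2)^2)$. Moreover, $H_n$ and $H_n^{-1}$ converge uniformly, with error $O(2^{-n})$. The limit $H$ is a homeomorphism, and the choice $n\approx\log_2(1/t)$ gives the stated bound.

Fix $y\in U$, and let $S_n$ be the square of stage $n$ containing $H_n^{-1}(y)$. It contains $x_*$, and it is determined by the coins of $S_0,\dots,S_{n-1}$. The coin of $S_n$ decides which of two opposite quarters of its core is $S_{n+1}$.

The value $H(z)$ depends only on the coins of squares with $z$ in their interior. We answer evaluations as follows, starting with $n=0$. While $z\in\operatorname{int}S_n$, we do three things:

1. Uncover the coin of $S_n$.
2. Disclose the coins of all squares not contained in $S_{n+1}$, without counting them.
3. Increase $n$ by one.

Each counted coin ends the loop with probability at least $1/2$.

If $\|x_N-x_*\|<s_{4N}/2$, then one of the nine points $x_N+\frac12s_{4N}\{-1,0,1\}^2$ is interior to $S_{4N}$. So (20) shows that, almost surely, $\|x_N-x_*\|\ge2^{-4N-2}$ for all large $N$. Fubini's theorem completes the argument.

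## 6. CONCLUSIONS

For almost every right-hand side, superlinear convergence does not require differentiability or Lipschitz continuity at the solution. For strongly monotone systems and for scalar equations with a sign change, the exact requirement on the modulus is (3). For general systems this condition is not sufficient.

The results are asymptotic and assume exact arithmetic. They concern solvers (5) and (18), not solver (2), and they do not assert an R-order greater than one. The set $\mathcal N$ is very large, so solver (5) establishes what is attainable and is not a practical method.

Two problems remain open. One is to obtain Corollary 6 with a number of evaluations per step that is polynomial in $d$. The other is to find the threshold for nonmonotone systems.
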